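# Tight Lower Bounds for Approximating the 0-1 Multiple-choice Knapsack Problem by Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation scheme of Bansal and Venkaiah for the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP) takes $O(nm/\epsilon)$ time on $n$ items in $m$ classes. It is a pure dynamic program: given an estimate of the optimum, it fills a table using only minima and sums of weights, and reads off the profit. We prove that every such program, even a randomized one, needs $\Omega(nm/\epsilon)$ operations in the worst case when $nm^3\le 1/\epsilon\le (n/m)^{O(1)}$ and $m\ge\lceil\log(n/\epsilon)\rceil^2$. More generally, when $m$ and $n/m$ are at least $\lceil\log(n/\epsilon)\rceil^3$, the optimal number of operations is
$$n+\min\{nm/\epsilon,\ \sqrt{nm}/\epsilon^{3/2},\ m/\epsilon^2\}$$
up to logarithmic factors. For $m>1/(10\epsilon)$ this lower bound assumes that the two operands of every sum depend on disjoint sets of classes. No complexity hypothesis is used.

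**Keywords:** Lower Bound, FPTAS, Tropical Circuit, 0-1 Multiple-choice Knapsack.

## 1 Introduction

An instance of the 0-1 MCKP consists of a capacity $c$ and $n$ items, partitioned into classes $N_1,\ldots,N_m$. Item $j\in N_i$ has profit $p_{ij}$ and weight $w_{ij}\le c$, and all these numbers are positive integers. A *selection* is a set with at most one item from each class. The optimal profit is

$$P^*=\max\{p(S): S\text{ is a selection and }w(S)\le c\}.$$

Lawler [12] gave a Fully Polynomial Time Approximation Scheme (FPTAS) for the problem with running time $O(n\log n+nm/\epsilon)$. Bansal and Venkaiah [2] removed the first term. They obtain an estimate $P_0\le P^*\le 3P_0$ from the continuous relaxation, round the profits down to multiples of $K=\epsilon P_0/m$, and tabulate the least weight for each rounded profit. Alternatively, tables can be merged by divide and conquer in $\tilde O(n+m/\epsilon^2)$ time. See Chan [4], and Bringmann, Fischer and Nakos [3] for the minimization version.

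The factor $m$ in [2] pays for rounding once in every class. For ordinary knapsack, where $m=n$, Chan [4] reduced it to about $\sqrt m$ by changing the scale factor during the computation. We ask whether better rounding, a better order of the classes or a different recurrence can do the same for the 0-1 MCKP.

Earlier lower bounds leave this open. The quadratic bound for knapsack [6, 11] does not involve $m$. It also rests on the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams [1] have refuted (see [5] for the consequences for knapsack). Unconditional bounds are known for pure dynamic programs, modelled as tropical circuits, beginning with Jerrum and Snir [8]; see the survey [9]. The closest work is that of Jukna and Seiwert [10], who bound circuits that approximate the optimal weight over a fixed family of solutions. In a knapsack FPTAS the weights are exact, and it is the family of solutions that is approximated. Wang [13] proves related bounds for approximate counting by deterministic branching programs with a fixed reading order.

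We answer the question for pure dynamic programs, as defined in section 1.1. Let every class have $r=n/m$ items, and put $\lambda=\lceil\log_2(n/\epsilon)\rceil$.

1. If $nm^3\le1/\epsilon\le r^{O(1)}$ and $m\ge\lambda^2$, the bound of [2] is optimal up to a constant factor (Theorem 3.1.1).

2. If $m,r\ge\lambda^3$, the optimal size is given by the following table, up to powers of $\lambda$ (Theorem 3.1.2). For $m>1/(10\epsilon)$ the lower bound is for programs whose sums combine disjoint sets of classes, as those of [2] do.

| Range | Optimal size |
|---|---|
| $nm\le 1/\epsilon$ | $nm/\epsilon$ |
| $n/m\le 1/\epsilon\le nm$ | $\sqrt{nm}/\epsilon^{3/2}$ |
| $1/\epsilon\le n/m$ | $n+m/\epsilon^2$ |

3. For fixed even $r\ge16$ and $nm^3\le 1/\epsilon\le m^{O(1)}$, the factor $m$ cannot be reduced below $m^{1-12/(r-2)}$, up to logarithmic factors (Theorem 3.1.3).

Exact computation with total profit $1/\epsilon$ costs only $O(n/\epsilon)$, so lower bounds for that exact problem cannot supply the factor $m$. We must show that rounding errors accumulate in every small program. As in [8], we study the tree by which a solution is assembled. If the tree branches often, the program pays for merging large tables. Otherwise the tree contains long chains, along which the profit must be tracked almost exactly. We count these chains by a random walk on the gates.

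The next subsection defines the model. Section 2 constructs the instances and analyzes the two kinds of trees. Section 3 chooses the parameters and proves the theorems, and section 4 discusses their scope.

### 1.1 Terminology for Pure Dynamic Programs

Fix the classes and the profits, and let $0<\epsilon\le1/2$. The weights and the capacity remain variable. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\lambda$.

A *program* is a directed acyclic graph whose sources hold the $n$ weights and any nonnegative constants. Every other node is a *gate*, which computes the minimum or the sum of its two inputs. The *size* is $n$ plus the number of gates. Some nodes are *outputs*, and each output has a real *label*. The *answer* is the largest label of an output whose value is at most $c$, or $0$ if there is none. A program is *sound* if its answer is at most $P^*$ for all weights and capacities.

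Given an estimate $P_0$, a *pure scheme* is a probability distribution on sound programs with the following property. On every instance with $P_0\le P^*\le3P_0$, the answer is at least $(1-\epsilon)P^*$ with probability at least $1/2$. The size of the scheme is the largest size of its programs. The scheme may depend arbitrarily on the profits, $P_0$ and $\epsilon$, and its construction is free of charge.

The *scope* $A_v$ of a node $v$ is the set of classes having a weight from which $v$ can be reached. A program is *class-disjoint* if the two inputs of every sum have disjoint scopes. A scheme is class-disjoint if all its programs are.

The table $F(i,p)$ of [2], with infinite entries omitted and with label $Kp$ on $F(m,p)$, is a deterministic class-disjoint pure scheme of size $O(nm/\epsilon)$.

## 2 Hard Instances of the 0-1 MCKP

Throughout this section there are $m\ge8$ classes of $r$ items each.

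### 2.1 Choice of Profits and Weights

The construction uses integers $L,d\ge2$ and $H\ge1$, and a prime $Q$ with

$$\frac1{36LH\epsilon}\le Q\le\frac1{18LH\epsilon}.\tag{1}$$

In particular $\epsilon\le1/72$ and $Q\le2^\lambda$. Each profit will have the form $a+Qh$, with a *residue* $a$ and a *height* $h$. The residues force a table to be finely spaced, and the heights force it to cover a long range.

Class $i$ receives distinct residues $a_{i1},\ldots,a_{id}\in\{0,\ldots,Q-1\}$. Let $j_1,\ldots,j_m$ be independent and uniform in $\{1,\ldots,d\}$. For a set $D$ of classes write $a(D)=\sum_{i\in D}a_{ij_i}$. The residues are *$L$-spread* if

$$\Pr[a(D)\equiv x \pmod Q]\le 2/Q\qquad\text{for all }x\text{ and all }|D|\ge L.\tag{2}$$

Put $\nu_i(\xi)=d^{-1}\sum_j\exp(2\pi\mathrm i\,\xi a_{ij}/Q)$. By Fourier inversion, (2) holds if

$$\prod_{i\in D}|\nu_i(\xi)|\le1/Q\qquad\text{for all }\xi\not\equiv0 \pmod Q\text{ and all }|D|\ge L.\tag{3}$$

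The next lemma is the standard estimate for the Fourier coefficients of a random set.

**Lemma 2.1.1** *If $d\le Q$ and $\big(2\sqrt{\ln(4Q)/d}\big)^L\le1/Q$, then $L$-spread residues exist.*

Proof: Give all classes the same random $d$-element set of residues. By Hoeffding's inequality [7], the mean of $d$ samples drawn without replacement from a population in $[-1,1]$ of mean zero has absolute value at least $x$ with probability at most $2e^{-dx^2/2}$. Take $x=\sqrt{2\ln(4Q)/d}$, and apply this to the real and imaginary parts of $\nu_i(\xi)$ for the $Q-1$ nonzero $\xi$. The failure probabilities sum to less than $1$. Hence some set has $|\nu_i(\xi)|\le\sqrt2\,x$ for all these $\xi$, which gives (3). ∎

The heights $h_1,\ldots,h_m$ are drawn independently of the $j_i$, by one of two laws.

**Law I.** Here $H=1$. Draw $q$ uniformly from $[0,1]$. Given $q$, the heights are independent, and each equals $2$ with probability $q$ and $1$ otherwise.

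**Law II.** Here $H=3\lambda$ and $h_i=H+X_i$ with independent $X_i$. For every integer $\ell\ge0$ with $2^\ell\le m$, we have $X_i=2^\ell$ with probability $2^{-\ell-2}$. Otherwise $X_i=0$.

Write $h(D)=\sum_{i\in D}h_i$.

**Lemma 2.1.2** *Under either law, $\Pr[h(D)=y]\le9/|D|$ for every nonempty $D$ and every $y$.*

Proof: Under Law I, $h(D)$ is uniform on $|D|+1$ values.

Under Law II, let $\chi(\xi)=\mathbf E\exp(2\pi\mathrm i\,\xi X_1)$. For $1/(2m)\le|\xi|\le1/2$, choose $\ell\ge0$ with $1/4\le2^\ell|\xi|\le1/2$. Then $2^\ell\le m$, and

$$1-|\chi(\xi)|^2\ge2\Pr[X_1=0]\Pr[X_1=2^\ell]\,\big(1-\cos(2\pi2^\ell\xi)\big)\ge2^{-\ell-2}\ge|\xi|/2.$$

Therefore

$$\Pr[h(D)=y]\le\int_{-1/2}^{1/2}|\chi(\xi)|^{|D|}d\xi\le\frac1m+2\int_0^\infty e^{-|D|\xi/4}d\xi\le\frac9{|D|}.\qquad∎$$

Fix $L$-spread residues. Class $i$ contains an item of profit $a_{ij}+Qh$ for every $j$ and every possible height $h$. This requires $2d\le r$ under Law I, and $(\lambda+1)d\le r$ suffices under Law II. We fill each class up to $r$ items with copies. Put

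$$P_0=HQm,\qquad\Delta=\lfloor m/(6L)\rfloor.$$

Every profit is at least $HQ$ and less than $P_0/2$. By (1), $3\epsilon P_0\le m/(6L)$.

Let $S$ be the random selection that takes the original item of profit $a_{ij_i}+Qh_i$ from each class $i$. Its profit in a set $D$ of classes is

$$p(S,D)=a(D)+Qh(D).$$

The instance $I_S$ has capacity $m$, weight $1$ on the items of $S$, and weight $m$ on all other items. Its optimum is $p(S)\ge P_0$.

Under Law I we always have $p(S)\le3P_0$. Under Law II we have $\mathbf E X_i\le\lambda/4=H/12$. So with probability at least $11/12$ we have $\sum X_i\le Hm$, and then $p(S)\le3P_0$.

A program *serves* $S$ if $p(S)\le3P_0$ and its answer on $I_S$ is at least $(1-\epsilon)p(S)$. Averaging shows that

$$\text{every pure scheme contains a program that serves }S\text{ with probability at least }11/24.\tag{4}$$

### 2.2 Accounting for the Rounding Error

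Fix a sound program. A *derivation* at a node $v$ is a tree obtained by unfolding the program from $v$, keeping both inputs of every sum and one input of every minimum. Its leaves give some constants and a multiset $U$ of items. The value of $v$ is the least total of $w(U)$ and these constants over all derivations. Let $\varphi(v)$ be the least value of $p(U)$ over all derivations at $v$, counting multiplicities.

**Lemma 2.2.1** *Every multiset derived at an output of label $t\ge P_0/2$ contains a selection of profit at least $t$.*

Proof: Give the items of the multiset weight $1$. Choose $c$ at least as large as the total of the derivation, and give all other items weight $c$. Soundness gives $P^*\ge t$. A feasible selection is either contained in the multiset or is a single item, and single items have profit less than $t$. ∎

For each served $S$, fix an output of label $t\ge(1-\epsilon)p(S)$ and a derivation at it whose total on $I_S$ is at most $m$. We call this *the derivation of $S$*. By Lemma 2.2.1 it has at least two items. So none of them has weight $m$, and all belong to $S$. Moreover $p(S)-t\le3\epsilon P_0$.

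**Lemma 2.2.2** *If $m\le1/(10\epsilon)$, there is a sound class-disjoint program, with no more gates, that serves every selection served by the given program.*

Proof: Here $6\epsilon P_0<HQ$, and every item has profit at least $HQ$. By Lemma 2.2.1 the derivation of $S$ therefore contains every item of $S$. Its weight is at most $m$, so it contains each item once.

Suppose $v$ occurs in the derivations of $S$ and $S'$, possibly equal, with item sets $U$ and $U'$ below the two occurrences. In the derivation of $S'$, replace the part at $v$ by one of profit $\varphi(v)$. Lemma 2.2.1 then gives

$$p(U')\le\varphi(v)+3\epsilon P_0\le p(U)+3\epsilon P_0.$$

Now replace $U$ by $U'$ in the derivation of $S$. The resulting multiset has profit at most $t+6\epsilon P_0<t+HQ$. If a class occurred in it twice, every selection it contains would have profit less than $t$, contrary to Lemma 2.2.1. Since $S$ meets all classes, every class of $U'$ is a class of $U$. By symmetry, $U$ and $U'$ have the same set $B_v$ of classes.

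Delete all nodes and edges that occur in none of the fixed derivations. If a minimum is left with one input, use that input twice. Values can only increase, so the program remains sound, and the fixed derivations survive. By induction the scope of each remaining node $v$ is $B_v$. The inputs of each sum thus have disjoint scopes. ∎

From now until the end of section 2.4, the program is sound and class-disjoint and has $s$ gates. Derivations and $\varphi$ refer to this program. For any node $v$ put

$$\sigma(v)=p(S,A_v)-\varphi(v).$$

Consider $\sigma$ on the derivation of a served $S$. It vanishes at the leaves, and at a sum it is the sum of the values at the two inputs. Passing from an input to a minimum cannot shrink the scope or increase $\varphi$, so it cannot decrease $\sigma$. We call the increase the *loss* at that minimum. Losses are integers, and a minimum that enlarges the scope has loss at least $Q$.

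The total loss is the value of $\sigma$ at the output, which is at most $p(S)-t$ by Lemma 2.2.1. Hence

$$\text{the total loss is at most }\Delta.\tag{5}$$

Remove from the derivation all subtrees without items, and suppress the nodes left with one child. The result is a binary tree $T(S)$ whose inner nodes are sums. No class occurs twice, and by Lemma 2.2.1 at most $3\epsilon P_0/(HQ)\le m/24$ items of $S$ are missing. So $T(S)$ has at least $23m/24$ leaves.

Write $|v|$ for the number of leaves of $T(S)$ at or below $v$, so that $|v|\le|A_v|$. A *subtree* always consists of a node and all its descendants. Scopes grow strictly towards the root and are disjoint in different branches. Consequently distinct inner nodes are distinct gates, and their scopes determine their ancestry.

Let $V$ be a set of inner nodes, let $v\in V$, and let $g$ be one of the two inputs of the gate $v$. Let $Y$ consist of the members of $V$ whose scopes are maximal among those contained in $A_g$. The corresponding *piece* of $v$ and its *target* are

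$$D=A_g\setminus\bigcup_{x\in Y}A_x,\qquad\tau=\varphi(g)-\sum_{x\in Y}\varphi(x).$$

The $2|V|$ pieces are pairwise disjoint. The pieces and targets depend only on the set $V$ of gates, and not on $S$.

**Lemma 2.2.3** *Fix a set $V$ of gates and $f$ of its members. As $S$ ranges over the served selections for which $V$ consists of inner nodes of $T(S)$, the vector of profits $p(S,D)$ of the $2f$ pieces of these members takes at most $\binom{\Delta+2f}{2f}$ values.*

Proof: We have $p(S,D)-\tau=\sigma(g)-\sum_{x\in Y}\sigma(x)$. This is the total loss at or below $g$ that is not below a member of $Y$. No loss is counted for two pieces. By (5), the $2f$ differences are nonnegative integers with sum at most $\Delta$. ∎

### 2.3 Adding a Few Classes at a Time

Let $b\ge4L$ be an integer. Let $\mu$ be the largest number of disjoint subtrees of $T(S)$ with at least $L$ leaves each. Consider also the maximal subtrees with fewer than $b$ leaves, and let $\rho$ be the total number of leaves of those among them that have at least $L$ leaves. We call $T(S)$ *thin* if

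$$\mu\le\frac m{100L\lambda}\qquad\text{and}\qquad\rho\le\frac m4.$$

**Lemma 2.3.1** *Suppose that $4L\le b\le\min\{m/4,LQ\}$, that $Q\ge100\lambda$, and that*

$$s\le10^{-7}\,mbQd/L^2.\tag{6}$$

*Under either law, the probability that $S$ is served and $T(S)$ is thin is less than $1/8$.*

Proof: Put $k=\lceil m/(6L)\rceil$, so that $k\ge\max\{\Delta,3\}$. By (6), $s\le(n/\epsilon)^2\le4^\lambda$.

*Step 1: a thin tree contains long runs.* Call a node $x$ of $T(S)$ *lossy* if $\sigma(x)>|A_x|$. By (5), the maximal lossy nodes have at most $\Delta\le m/12$ leaves in total. Call $x$ *high* if $|x|\ge b$ and neither $x$ nor any ancestor of $x$ is lossy. The root is high, and so is every ancestor of a high node.

A *step* is a high node with a child that has fewer than $L$ leaves. This child is its *leg*. The other child has more than $3L$ leaves. A maximal non-high node is either a maximal lossy node or a maximal node with fewer than $b$ leaves. So the number of leaves in legs is at least

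$$\frac{23m}{24}-\frac m{12}-\frac m4=\frac{5m}8.$$

The steps form maximal vertical paths, which we call *runs*. Consider the larger child of the lowest step of a run. Either it is a maximal non-high node with at least $L$ leaves, or both its children have at least $L$ leaves. There are at most $\mu$ nodes of either kind, so there are at most $2\mu$ runs.

*Step 2: the runs contain $k$ links in few chains.* In each run, mark the lowest step. After marking $u$, mark the lowest step $v$ of the run whose larger child has at least $|u|+L$ leaves, if there is one. Call $(u,v)$ a *link*, with *tail* $u$ and *head* $v$. Since legs have fewer than $L$ leaves,

$$L<|v|-|u|<3L.$$

The lowest leg and the legs above the last mark have fewer than $3L$ leaves together. A run with $x$ links therefore has fewer than $3L(x+1)$ leaves in its legs. Hence there are at least $5m/(24L)-2\mu$ links.

Discard every link with $\sigma(v)-\sigma(u)\ge Q$. Different links involve disjoint sets of losses, so at most $\Delta/Q$ links are discarded. Put

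$$J=\frac m{40L\lambda}\ \ge\ 2\mu+\frac\Delta Q.$$

At least $5m/(24L)-J\ge m/(6L)$ links remain, and they form at most $J$ chains of consecutive links. Shorten or delete chains until exactly $k$ links remain. Note that $s^J\le4^{\lambda J}\le2^k$.

The total loss within a remaining link is less than $Q$, so no minimum there enlarges the scope. Thus

$$L<|A_v|-|A_u|<3L.\tag{7}$$

Let $V$ be the set of all tails and heads. With respect to $V$, every head has one piece with at least $L$ classes, on the side of its tail, and one nonempty piece, on the side of its leg.

*Step 3: the chains are walks in a graph determined by the heights.* Put $\psi(v)=\varphi(v)-Qh(A_v)$, so that $\sigma(v)=a(A_v)-\psi(v)$. Define a directed graph $\Gamma_h$ on the gates with $|A_v|\ge b$. It has an arc from $u$ to $v$ when

$$A_u\subsetneq A_v,\qquad|A_v|<|A_u|+3L,\qquad|\psi(v)-\psi(u)|\le3LQ.$$

This graph does not depend on the indices $j_i$. Every remaining link is an arc, by (7) and the identity

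$$\psi(v)-\psi(u)=a(A_v\setminus A_u)-(\sigma(v)-\sigma(u)).$$

*Step 4: the tails usually have small total outdegree.* Call a gate $v$ *near* if $|A_v|\ge b$ and $|\sigma(v)|\le6LQ+|A_v|$. Once the $j_i$ are fixed, this confines $h(A_v)$ to at most $13L+2|A_v|/Q$ integers. By Lemma 2.1.2, a fixed gate is near with probability at most

$$117L/b+18/Q\le135L/b.$$

By Markov's inequality, with probability at least $9/10$ there are at most $1350Ls/b$ near gates.

A tail $u$ satisfies $0\le\sigma(u)\le|A_u|$, and $\sigma$ changes by at most $6LQ$ along an arc. Hence every out-neighbour of a tail is near.

A gate $v$ is an out-neighbour of at most three tails. Indeed, the scopes of two such tails intersect, because each has at least $4L$ classes and omits fewer than $3L$ classes of $A_v$. One tail is therefore an ancestor of the other, and lies at or above the head of the other's link. By (7) their scope sizes differ by more than $L$. All these sizes lie strictly between $|A_v|-3L$ and $|A_v|$.

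Thus, outside an event of probability at most $1/10$, the outdegrees of the $k$ tails sum to at most $Z=4050Ls/b$.

*Step 5: counting.* Fix the heights. A *ladder* is an ordered list of at most $J$ walks in $\Gamma_h$, each with at least one arc, and with $k$ arcs in all. Give it the *mass* $\prod1/\mathrm{outdeg}(u)$, taken over the tails of its arcs.

The walks with a given start and length have total mass at most $1$, since their masses are the probabilities of a random walk. There are at most $2^k$ lists of lengths, and for each at most $s^J\le2^k$ lists of starts. So all ladders together have mass at most $4^k$.

If the outdegrees of the tails of a ladder sum to at most $Z$, its mass is at least $(k/Z)^k$, by the inequality of arithmetic and geometric means. There are therefore at most $(4Z/k)^k$ such ladders.

Fix one of them that arises in Step 2 for some selection. Given the heights, the profits of disjoint pieces are independent. A piece with at least $L$ classes has a prescribed profit with probability at most $2/Q$, by (2). A nonempty piece has a prescribed profit with probability at most $1/d$, because the residues within a class are distinct. By Lemma 2.2.3, the ladder arises for $S$ with conditional probability at most

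$$\binom{\Delta+2k}{2k}\Big(\frac2{Qd}\Big)^k\le\Big(\frac{16}{Qd}\Big)^k.$$

Sum over these ladders and average over the heights. By (6), the probability in the lemma is at most

$$\frac1{10}+\Big(\frac{64Z}{kQd}\Big)^k\le\frac1{10}+6^{-k}<\frac18.\qquad∎$$

### 2.4 Merging Large Tables

**Lemma 2.4.1** *(i) Under either law, the probability that $S$ is served and $T(S)$ has two disjoint subtrees with at least $L$ leaves each is at most $4sm^2/Q^2$.*

*(ii) Under Law II, let $z\ge L$ and $1\le f\le m/2$ be integers. The probability that $S$ is served and $T(S)$ has $2f$ disjoint subtrees with at least $z$ leaves each is at most*

$$\Big(\frac{7000\,sm^2}{f^3Q^2z^2}\Big)^f.$$

Proof: Given $2f$ disjoint subtrees, build a set $V$ by scanning $T(S)$ from the leaves upwards. Call one of the given subtrees *free* while it is not below a member of $V$. Put a node into $V$ if it has a free subtree on each side.

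By induction, at most one subtree remains free below a scanned node. Each member of $V$ thus uses up exactly two subtrees, and $|V|=f$. Each of the $2f$ pieces contains the classes of the leaves of one given subtree.

For (i), take $f=1$. There are at most $s$ choices for $V$, and $\binom{\Delta+2}2\le m^2$ profit vectors by Lemma 2.2.3. Given the heights, each vector has probability at most $(2/Q)^2$.

For (ii), there are at most $(es/f)^f$ choices for $V$, and $\binom{\Delta+2f}{2f}\le(em/f)^{2f}$ profit vectors. Prescribing $p(S,D)$ prescribes $a(D)$ modulo $Q$, and given $a(D)$ it prescribes $h(D)$. By (2) and Lemma 2.1.2, this has probability at most $18/(Qz)$ for each piece. Under Law II the pieces are independent. Multiplying the three bounds and using $18^2e^3<7000$ proves the claim. ∎

### 2.5 Further Observations

Lemma 2.1.1 needs $d$ to grow with $Q$. A bounded $d$ is enough if we let $L$ be a small power of $m$.

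**Lemma 2.5.1** *If $Q\ge\max\{d,3\}$ and $L\ge\lambda+2+3d\lambda m^{2/(d-1)}$, then $L$-spread residues exist.*

Proof: Independently in each class, let $a_{i1}=0$ and choose $d-1$ distinct nonzero residues at random. Put $\theta=m^{-1/(d-1)}/3$ and fix $\xi\not\equiv0$. Call class $i$ *flat* if every $\xi a_{ij}/Q$ is within $\theta$ of an integer. This has probability at most

$$\big(2\theta Q/(Q-1)\big)^{d-1}\le(3\theta)^{d-1}=1/m.$$

So $\lambda+2$ or more classes are flat with probability at most $1/(\lambda+2)!<1/Q$. Choose residues for which this happens for no $\xi\not\equiv0$.

A class that is not flat has

$$|\nu_i(\xi)|\le(d-2+2\cos\pi\theta)/d\le1-4\theta^2/d.$$

Among any $L$ classes at least $d\lambda/(3\theta^2)$ are not flat. The product in (3) is thus at most $e^{-4\lambda/3}\le1/Q$. ∎

We also need a matching upper bound. It combines the class-by-class recurrence with the divide-and-conquer merging of [4]. Put

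$$B=\min\{nm/\epsilon,\ \sqrt{nm}/\epsilon^{3/2},\ m/\epsilon^2\}.$$

**Lemma 2.5.2** *For all classes, profits, $P_0$ and $\epsilon$, there is a deterministic class-disjoint pure scheme of size $\tilde O(n+B)$.*

Proof: The first term of $B$ is achieved by [2]. For the other two, ignore items of profit below $\epsilon P_0/(2m)$ or above $3P_0$. When $P_0\le P^*\le3P_0$, this lowers the optimum by at most $\epsilon P^*/2$.

A *table* is a list of labelled nodes. The table of a class lists its weights, labelled with their profits, and the constant $0$, labelled $0$. To *join* two tables, form all pairwise sums and add the labels. To *$\delta$-trim* a table, round each positive label down to a power of $1+\delta$, and take the minimum of the entries with equal labels.

Split the classes into $\lceil m/\beta\rceil$ blocks of at most $\beta$ classes. Within each block, join the classes one at a time, and $\epsilon/(4\beta)$-trim after every join. Then join the blocks along a balanced binary tree, and $\epsilon/(4\lambda)$-trim both operands before every join. The entries of the last table are the outputs.

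Every derivation gives a selection whose profit is at least its label, so the program is sound. The trimming parameters along any path sum to at most $\epsilon/2$. Hence every selection of retained items is derived at an output whose label is at least $e^{-\epsilon/2}$ times its profit. The answer is therefore at least $(1-\epsilon)P^*$.

All positive labels lie in $[\epsilon P_0/(4m),3mP_0]$, so a $\delta$-trimmed table has $O(\lambda/\delta)$ entries. The size is

$$\tilde O\big(n\beta/\epsilon+m/(\beta\epsilon^2)\big).$$

For $\beta=1$ there are no joins within blocks, and the size is $\tilde O(n+m/\epsilon^2)$. If $n\le m/\epsilon$, the choice $\beta=\lceil\sqrt{m/(n\epsilon)}\rceil$ gives $\tilde O(\sqrt{nm}/\epsilon^{3/2})$. If $n>m/\epsilon$, the third term of $B$ is smaller than the second. ∎

## 3 Summary and Analysis of the Construction

The hard instances are produced as follows.

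1. Choose a law for the heights, and integers $L$ and $d$.
2. Choose a prime $Q$ satisfying (1), by Bertrand's postulate.
3. Choose $L$-spread residues, by Lemma 2.1.1 or Lemma 2.5.1.
4. Form the profits $a_{ij}+Qh$ and set $P_0=HQm$.
5. Draw $S$ and form $I_S$.

By (4), a lower bound follows once we show that every small sound program serves $S$ with probability less than $1/4$.

**Lemma 3.0.1** *Use Law I with $L$-spread residues, and suppose that $nm^3\le1/\epsilon$ and $m\ge100L\lambda$. Then every pure scheme for these profits and this $P_0$ has size at least $10^{-10}m^2d/(L^3\epsilon)$.*

Proof: Since $m\le1/(10\epsilon)$, Lemma 2.2.2 lets us consider only class-disjoint programs. Put $b=\lfloor m/4\rfloor$, and suppose a sound program satisfies (6). By (1),

$$Q\ge m^4r/(36L)\ge m\ge100\lambda,$$

so Lemma 2.3.1 applies.

If $\mu=1$, then $\rho<b$ and $T(S)$ is thin. By Lemma 2.4.1(i), the probability that $S$ is served and $\mu\ge2$ is at most

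$$\frac{4sm^2}{Q^2}\le\frac{10^{-7}m^4d}{L^2Q}<\frac18.$$

So the program serves $S$ with probability less than $1/4$. By (4), every pure scheme contains a program that violates (6). Substituting $b\ge m/5$ and $Q\ge1/(36L\epsilon)$ gives the bound. ∎

### 3.1 Size of Pure Schemes for the 0-1 MCKP

In the following theorems there are $m$ classes of $r$ items each, $n=mr$, and $\lambda=\lceil\log_2(n/\epsilon)\rceil$. In proving the lower bounds we may assume that $\lambda$ is large, since otherwise they are bounded by a constant.

**Theorem 3.1.1** *Fix an integer $C\ge1$. If $nm^3\le1/\epsilon\le r^C$ and $m\ge\lambda^2$, there are profits and an estimate $P_0$ for which every pure scheme has size $\Omega(nm/\epsilon)$. The constant depends only on $C$.*

Proof: Use Law I with $L=6C$ and $d=\lfloor r/2\rfloor$. Since $n/\epsilon\le r^{2C}$, the number $d$ grows with $\lambda$. For large $\lambda$ we have $m\ge100L\lambda$ and $d\le Q\le d^{2C}$, and also $2\sqrt{\ln(4Q)/d}\le d^{-1/3}$. Lemma 2.1.1 thus supplies $L$-spread residues. Lemma 3.0.1 gives size $\Omega(m^2d/\epsilon)=\Omega(nm/\epsilon)$. ∎

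**Theorem 3.1.2** *If $m,r\ge\lambda^3$, there are profits and an estimate $P_0$ for which every class-disjoint pure scheme has size*

$$\tilde\Omega\Big(n+\min\Big\{\frac{nm}\epsilon,\ \frac{\sqrt{nm}}{\epsilon^{3/2}},\ \frac m{\epsilon^2}\Big\}\Big).$$

*If in addition $m\le1/(10\epsilon)$, the bound holds for every pure scheme. For all profits and estimates, a deterministic class-disjoint pure scheme attains the bound up to a power of $\lambda$.*

Proof: The upper bound is Lemma 2.5.2. Every program has size at least $n$. This settles the case $1/\epsilon\le\lambda^5$, where $B\le n\lambda^{10}$.

Otherwise use Law II with $L=\lambda$. Then $Q\ge1/(108\lambda^2\epsilon)\ge\lambda^3/108\ge100\lambda$. Put

$$d=\min\{Q,\lfloor r/(\lambda+1)\rfloor\}.$$

For large $\lambda$ we have $d\ge\lambda^2/2\ge16\ln(4Q)$. Since $2^{-L}\le1/Q$, Lemma 2.1.1 supplies $L$-spread residues.

Let $b$ be an integer in the interval $[4\lambda,\ m/(200\lambda)]$ that is closest to $\sqrt{Q/d}$. Then

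$$\tfrac12\min\{\sqrt{Q/d},\ m/(200\lambda)\}\le b\le4\lambda\sqrt{Q/d}\le LQ.\tag{8}$$

Consider a sound class-disjoint program with

$$s\le10^{-13}\min\Big\{\frac{mbQd}{\lambda^2},\ \frac{mQ^2}{b\lambda^4}\Big\}.\tag{9}$$

Let $z$ range over those of $L,2L,4L,\ldots$ that are less than $b$. There are at most $\lambda$ such values. Put $f_z=\lfloor m/(200\lambda z)\rfloor$, so that $f_z\ge1$ and $f_z\ge m/(400\lambda z)$. By (9),

$$\frac{7000\,sm^2}{f_z^3Q^2z^2}\le\frac{7000\cdot400^3\,\lambda^3sb}{mQ^2}<\frac1{8\lambda}.$$

By Lemma 2.4.1(ii), the following event has probability less than $1/8$: the selection $S$ is served, and for some $z$ its tree has $2f_z$ disjoint subtrees with at least $z$ leaves each.

If $S$ is served and this event does not occur, then

$$\mu<2f_L\le\frac m{100L\lambda},\qquad\rho\le\sum_z2z\cdot2f_z\le\frac m{50},$$

so $T(S)$ is thin. By Lemma 2.3.1, the program serves $S$ with total probability less than $1/4$.

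By (4), every class-disjoint pure scheme contains a program that violates (9). When $m\le1/(10\epsilon)$, Lemma 2.2.2 extends this to every pure scheme. With (8), the size is

$$\tilde\Omega\big(\min\{m^2Qd,\ mQ^{3/2}d^{1/2}\}\big).$$

Finally, $Q=\tilde\Omega(1/\epsilon)$ and $d=\tilde\Omega(\min\{r,1/\epsilon\})$. Hence

$$m^2Qd=\tilde\Omega\Big(\min\Big\{\frac{nm}\epsilon,\frac{m^2}{\epsilon^2}\Big\}\Big),\qquad mQ^{3/2}d^{1/2}=\tilde\Omega\Big(\min\Big\{\frac{\sqrt{nm}}{\epsilon^{3/2}},\frac m{\epsilon^2}\Big\}\Big).$$

Both quantities are $\tilde\Omega(B)$. ∎

**Theorem 3.1.3** *Fix an even $r\ge16$ and a constant $C$. If $nm^3\le1/\epsilon\le m^C$, there are profits and an estimate $P_0$ for which every pure scheme has size $\Omega\big(nm^{1-12/(r-2)}/(\epsilon\lambda^3)\big)$.*

Proof: Use Law I with $d=r/2$ and $L=\lambda+2+\lceil3d\lambda m^{2/(d-1)}\rceil$. Here $\lambda=O(\log m)$, so for large $m$ we have $m\ge100L\lambda$ and $Q\ge d$. Lemma 2.5.1 supplies $L$-spread residues. Since $L^3=O(\lambda^3m^{12/(r-2)})$, Lemma 3.0.1 gives the bound. ∎

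## 4 Conclusion

In the range of Theorem 3.1.1, no pure scheme improves on the FPTAS of Bansal and Venkaiah by more than a constant factor. For $m,r\ge\lambda^3$, their recurrence remains optimal among pure schemes, up to logarithmic factors, as long as $nm\le1/\epsilon$. Beyond that point it is better to run it on blocks of classes and merge the blocks. That method is optimal up to logarithmic factors among class-disjoint schemes, and among all pure schemes when $m\le1/(10\epsilon)$.

These are not lower bounds for arbitrary algorithms. They do not cover algorithms that choose their recurrence after inspecting the weights beyond $P_0$, that use subtraction as fast convolution does [1], or that recompute the profit of a solution instead of reading it from a label. We leave open whether class-disjointness can be dropped for $m>1/(10\epsilon)$, and what the exact exponent of $m$ is for a fixed class size $r\ge2$.
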